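\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Certifying Optimality by Gradient Norms:\\ Testable Learning of General Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study testable learning of halfspaces with arbitrary thresholds under adversarial label noise. A tester-learner must accept when the features follow a target distribution. Whenever it accepts, on any distribution, its classifier must be nearly optimal. The best polynomial-time guarantee so far is error $\widetilde O(\sqrt{\opt})+\epsilon$, for the Gaussian target only. We obtain error $O(\opt)+\epsilon$ in polynomial time with one algorithm that accepts every log-concave distribution. For the Gaussian target we obtain error $(1+\gamma)\opt+\epsilon$ in polynomial time for every fixed $\gamma>0$. Both algorithms output decision trees. They rest on a two-sided comparison between the gradient norm of a Fenchel-Young loss and the fitting error, whose hypotheses can be verified on the sample.
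\end{abstract}

\section{Introduction}\label{sec:intro}

Efficient algorithms for learning halfspaces under adversarial label noise assume a Gaussian or log-concave feature distribution, and this assumption cannot be verified from polynomially many samples. Testable learning \citep{RV23} allows the learner to reject a sample, but requires its error guarantee to hold whenever it accepts. For halfspaces through the origin, error $O(\opt)+\epsilon$ is attainable in this model in polynomial time \citep{DKKLZ23,GKSV23,GKSV24}. For general halfspaces, \citet{DKLZ24} obtained $\widetilde O(\sqrt{\opt})+\epsilon$ for the Gaussian target. Their work leaves two questions open: whether the square root can be removed, and whether log-concave targets can be handled. We answer both affirmatively.

\textbf{Motivation}. A tester-learner needs checkable evidence that a non-convex problem has been solved almost optimally. \citet{QGL25} studied evidence of this kind for deep networks. For a Fenchel-Young loss at a single input, they bound the ratio of the fitting error to the squared gradient norm on both sides by the eigenvalues of a \emph{structural matrix}, the Gram matrix of the model's Jacobian. A small gradient and a well-conditioned structural matrix therefore imply a good fit, and both conditions can be computed. Their inequality does not survive averaging over inputs, since gradients can cancel. We prove a bound of similar form for averages over a region: if two eigenvalue bounds hold, the gradient can cancel only when no halfspace fits the region much better than a constant. This gives the certificate that a tester needs.

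\textbf{Contribution}. Our results are the following.
\begin{enumerate}
\item We prove a two-sided comparison between the fitting error and a trimmed gradient. Its constants depend neither on the dimension nor on how rare the minority label is (Theorem~\ref{thm:compare}).
\item We give a tester-learner for general halfspaces with error $O(\opt)+\epsilon$ and running time $\mathrm{poly}(d,1/\epsilon)$. It accepts every log-concave marginal, isotropic or not (Theorem~\ref{thm:universal}).
\item For the standard Gaussian target and every fixed $\gamma>0$, we give a polynomial-time tester-learner with error $(1+\gamma)\opt+\epsilon$ (Theorem~\ref{thm:ptas}). To our knowledge this is new even for halfspaces through the origin.
\end{enumerate}
Both algorithms are improper, as the model permits. The degrees of the polynomials are very large and have not been optimized.

\textbf{Organization}. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre} collects notation and tools. The algorithms and their analysis are in Section~\ref{sec:main}. Section~\ref{sec:conclusion} states what remains open.

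\section{Related Work}\label{sec:related}

Without testing, \citet{ABL17} obtained error $O(\opt)+\epsilon$ for halfspaces through the origin under isotropic log-concave marginals. \citet{Dan15} reduced the factor to $1+\gamma$ on the sphere. Constant factors for general halfspaces are due to \citet{DKS18} under the Gaussian and to \citet{Zhe26} under log-concave marginals. \citet{DKM26} treat multi-index models under log-concave marginals by means of weak partial learners. These guarantees presuppose the distributional assumption. Error $\opt+\epsilon$ is not attainable in time $\mathrm{poly}(d,1/\epsilon)$ even under the Gaussian, assuming subexponential hardness of Learning with Errors \citep{DKR23,Tie23}.

With testing, moment matching gives error $\opt+\epsilon$ for the Gaussian target in time $d^{\mathrm{poly}(1/\epsilon)}$ \citep{RV23,GKK23}. The polynomial-time algorithms of \citet{DKKLZ23} and \citet{GKSV24} test the marginal near a candidate hyperplane through the origin. For the same class of halfspaces, \citet{GKSV23} accept all isotropic log-concave marginals with bounded Poincar\'e constant. The work closest to ours is \citet{DKLZ24}, whose learner outputs a halfspace. The main difficulty with a general threshold is that one label may be very rare, so low-degree moments of the whole marginal say little about it.

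Theorem~\ref{thm:compare} resembles the comparison of \citet{QGL25} in form. We borrow several ideas from earlier work. The potential that bounds the depth of our trees is from \citet{KM99}. Deriving weak anti-concentration from certified fourth moments follows \citet{GKSV23}. Our trimming step adapts a minimax and random-sign argument of \citet{SCV18}. On balanced regions, the Gaussian algorithm uses the $L_1$ regression of \citet{KKMS08} together with moment matching \citep{KKM13,GKK23}. Acceptance of all log-concave marginals relies on the variance inequality of \citet{Let26}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
\begin{enumerate}
\item A \emph{halfspace} is a set $\{x\in\R^d:w\cdot x>s\}$ or its complement, where $w=0$ is allowed. We identify it with its indicator function. A \emph{cell of depth $L$} is an intersection of at most $L$ halfspaces.
\item A distribution is \emph{log-concave} if it has a log-concave density, and \emph{isotropic} if it has mean zero and identity covariance. We write $\mu_R$ for $\mu$ conditioned on $R$.
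\item A sample $S$ is identified with its empirical distribution. Thus $S(R)$ is the fraction of its points in $R$, and $S_R$ is uniform on those points.
\item We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $a_+=\max\{a,0\}$. The symbol $c_k$ denotes a sufficiently large constant that depends only on $k$ and may change between occurrences.
\item For distributions $\mu,\nu$ and a cell $R$, we put
\[
\delta_{k,R}(\nu,\mu)=\max_m\big|\E_\nu[m\one_R]-\E_\mu[m\one_R]\big|,
\]
where $m$ ranges over monomials of degree at most $k$, including $m=1$.
\item An affine function is \emph{standardized} if it has mean $0$ and variance $1$ under $\mu_R$. The sample is \emph{$(k,\Delta)$-faithful to $\mu$ on $R$} if $\mu(R)>0$ and
\[
\big|\E_{S_R}[\ell_1\cdots\ell_j]-\E_{\mu_R}[\ell_1\cdots\ell_j]\big|\le\Delta
\]
for all $j\le k$ and all standardized $\ell_1,\dots,\ell_j$. This property is affine invariant. For $k\ge2$ and $\Delta\le1$ it implies, for every standardized $\ell$,
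\begin{equation}\label{eq:faithful}
|\E_{S_R}\ell|\le\Delta,\qquad 1-2\Delta\le\Var_{S_R}\ell\le1+\Delta .
\end{equation}
\end{enumerate}

\subsection{Lemmas}

The first two lemmas are quoted. The other two are versions of standard facts, which we prove in the form needed here.

\begin{lemma}[see \citealp{LV07}]\label{lem:lc}
Log-concavity is preserved by surjective affine maps and by conditioning on a convex set of positive probability. A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(|X|>t)\le e^{1-t}$ for all $t\ge0$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1.2]{Let26}}]\label{lem:letwin}
If $X$ is isotropic and log-concave in $\R^d$ and $T$ is a symmetric matrix, then
\[
\Var(X^\top TX)\le2\,\E\|\nabla(X^\top TX)\|^2=8\|T\|_F^2 .
\]
\end{lemma}

\begin{lemma}[Moments on cells]\label{lem:cells}
Let $\mu$ be isotropic and log-concave, let $\tau,\Delta\in(0,1]$, and put $\kappa=(\tau\Delta/(2d))^{c_k}$.
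\begin{enumerate}
\item[(a)] If $S(R)\ge\tau$ and $\delta_{k,R}(S,\mu)\le\kappa$, then $S$ is $(k,\Delta)$-faithful to $\mu$ on $R$.
\item[(b)] Let $S$ consist of $n\ge(2dL/\kappa)^{c_k}$ independent draws from $\mu$. With probability at least $0.999$, we have $\delta_{k,R}(S,\mu)\le\kappa/3$ simultaneously for all cells $R$ of depth $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lc} and H\"older's inequality, $\E_\mu m^2\le c_k$ for every monomial $m$ of degree at most $k$.

(a) Taking $m=1$ gives $\mu(R)\ge\tau/2$. For a unit vector $w$, the density of $w\cdot x$ under $\mu_R$ is therefore at most $2/\tau$, so its standard deviation is at least $\tau/7$. Its mean is at most $\sqrt{2/\tau}$ in absolute value. Hence the absolute values of the coefficients of a standardized function sum to at most $17d/\tau^2$. Every monomial of degree at most $k$ satisfies
\[
|\E_{S_R}m-\E_{\mu_R}m|\le\frac{\kappa}{\tau}+\frac{2\kappa\,\E_\mu|m|}{\tau^2}.
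\]
Expanding $\ell_1\cdots\ell_j$ into monomials proves the claim.

(b) For $\nu=S$ and for $\nu=\mu$,
\[
\E_\nu[m\one_R]=\int_0^\infty\big[\nu(R\cap\{m>t\})-\nu(R\cap\{m<-t\})\big]\,dt .
\]
By Markov's inequality, with probability at least $0.9995$ all the monomials satisfy $\E_Sm^2\le c_kd^k$. The range $t>t_0$ contributes at most $\E_\nu m^2/t_0$, which is below $\kappa/12$ for $t_0=c_kd^k/\kappa$. For fixed $m$, the sets in the integrand form a class of VC dimension $O(dL\log(L+1))$. We apply the VC inequality and a union bound over the monomials. With probability at least $0.9995$, the measures $S$ and $\mu$ then agree on all these sets to within $\kappa/(12t_0)$. The total difference is at most $\kappa/3$.
\end{proof}

\begin{lemma}[Moment matching]\label{lem:match}
For every $\zeta>0$ there are $k$ and $\Delta_0>0$ with the following property. Let $X$ be real and log-concave with mean $0$ and variance $1$. Let $Y$ be finitely supported with $|\E Y^j-\E X^j|\le\Delta_0$ for $j\le k$. Then, for every $s\in\R$,
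\[
|\Pr(Y>s)-\Pr(X>s)|\le\zeta
\quad\text{and}\quad
\min_{\deg\pi\le k}\E\big|\pi(Y)-\one\{Y>s\}\big|\le\zeta .
\]
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $(X_k,Y_k,s_k)$ with $\Delta_0=1/k$ for all $k$. By Lemma~\ref{lem:lc}, along a subsequence $X_k$ converges in law and in all moments to an atomless variable $X$ with exponential tails. We may also assume that $s_k\to s\in[-\infty,\infty]$.

Because of its tails, the law of $X$ is determined by its moments, and polynomials are dense in its $L_1$ space. The moments of $Y_k$ converge to those of $X$, so $Y_k\to X$ in law. As $X$ is atomless, both sequences of distribution functions converge uniformly. The first inequality thus holds for large $k$.

Now fix a polynomial $\pi$ with $\E|\pi(X)-\one\{X>s\}|<\zeta$. The variables $|\pi(Y_k)-\one\{Y_k>s_k\}|$ converge in law to $|\pi(X)-\one\{X>s\}|$ and have bounded second moments. Their means therefore converge, so the second inequality also holds for large $k$. This is a contradiction.
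\end{proof}

\subsection{Setting and Basics}

The learner receives independent examples from an unknown distribution $q$ on $\R^d\times\{0,1\}$ with feature marginal $q_{\mathcal X}$. We write $\err(h)=\Pr_q(h(x)\ne y)$, and $\opt$ is the infimum of $\err$ over all halfspaces. Throughout, $\epsilon\in(0,1/2]$.

\begin{definition}[Tester-learner; \citealp{RV23,GKSV23}]
Let $\mathcal M$ be a family of distributions on $\R^d$. A tester-learner for $\mathcal M$ with factor $\alpha$ is an algorithm that, given $\epsilon$, either rejects or accepts and outputs a classifier $\hat h$. It must satisfy two conditions.
\begin{itemize}
\item \textbf{Completeness.} If $q_{\mathcal X}\in\mathcal M$, it accepts with probability at least $0.99$, whatever the labels are.
\item \textbf{Soundness.} For every $q$, the probability that it accepts with $\err(\hat h)>\alpha\,\opt+\epsilon$ is at most $0.01$.
\end{itemize}
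\end{definition}

Running time counts arithmetic operations on real numbers. As usual, eigendecomposition and linear programming are treated as polynomial-time primitives.

\section{Main Results}\label{sec:main}

We reduce testable learning to a task on a single cell, solve that task by comparing the gradient with the fitting error, and then assemble the two algorithms.

\subsection{Problem Formulation}

We draw one labeled sample $S$ of size $n$. When a cell $R$ is under discussion, we write $D=S_R$. The error of a classifier under $D$ is $\err_D$, and $\opt_D$ is its minimum over halfspaces. Since halfspaces are closed under complements, we may rename the labels within the cell so that
\[
p:=D(y=1)\le1/2 .
\]
For $p>0$, let $P$ and $Q$ be $D$ conditioned on $y=1$ and on $y=0$. A halfspace $H$ is a \emph{$\lambda$-split} if $|P(H)-D(H)|\ge\lambda$.

Fix $\lambda\in(0,1)$, $\alpha\ge1$ and a degree $k$. A \emph{cell routine} either rejects or gives an answer. There are two kinds of \emph{valid} answer:
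\begin{itemize}
\item a $\lambda$-split;
\item a polynomial threshold function $h_R$ of degree at most $k$ with $\err_D(h_R)\le\alpha\,\opt_D$.
\end{itemize}
Put
\begin{equation}\label{eq:params}
L=\lceil2\lambda^{-2}\log(4/\epsilon)\rceil,\qquad\tau=2^{-L}\epsilon/8 .
\end{equation}

The \emph{tree algorithm} starts from the cell $\R^d$ at level $0$. A cell becomes a leaf with its majority label if it is at level $L$, if $S(R)<\tau$, or if $p=0$. On every other cell the routine is called. If it rejects, the algorithm rejects. If it returns a split $H$, the cell receives the children $R\cap H$ and $R\setminus H$. If it returns $h_R$, the cell becomes a leaf that predicts with $h_R$. When no call rejects, the algorithm accepts and outputs the tree $\hat h$.

\begin{proposition}\label{prop:tree}
Let $q$ be arbitrary and $n\ge(2^Ld\alpha/\epsilon)^{c_k}$. With probability at least $0.999$ over $S$, every accepting run in which all answers are valid satisfies $\err(\hat h)\le\alpha\,\opt+\epsilon$.
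\end{proposition}
\begin{proof}
Let $\Phi(R)=S(R)\sqrt{p(1-p)}$ be the geometric mean of the masses of the two labels in $R$. Suppose that $R$ is split by $H$, and put $a=P(H)$ and $b=Q(H)$. Since $D=pP+(1-p)Q$, we have $|a-b|\ge\lambda$. Hence
\[
\frac{\Phi(R\cap H)+\Phi(R\setminus H)}{\Phi(R)}
=\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\sqrt{1-(a-b)^2}\le e^{-\lambda^2/2}.
\]
The values of $\Phi$ at level $L$ therefore sum to at most $\frac12e^{-L\lambda^2/2}\le\epsilon/8$. The minority mass of a cell is at most $\Phi(R)$, so these leaves contribute at most $\epsilon/8$ to the empirical error. The leaves with $S(R)<\tau$ contribute at most $2^L\tau=\epsilon/8$.

Let $h$ be any halfspace. On each remaining leaf, $\hat h$ makes at most $\alpha$ times as many mistakes as $h$. The leaves are disjoint, so
\[
\err_S(\hat h)\le\alpha\,\err_S(h)+\epsilon/4 .
\]
The possible trees and the halfspaces lie in a class of VC dimension polynomial in $2^L$ and $(d+1)^k$. With probability at least $0.999$, empirical and true errors differ by at most $\epsilon/(4\alpha)$ throughout this class. The claim follows.
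\end{proof}

For constant $\lambda$, the tree has $\mathrm{poly}(1/\epsilon)$ nodes. We thus need a routine for which $\lambda$ and $\alpha$ do not deteriorate as $p\to0$. It uses the following quantities.

\begin{itemize}
\item \textbf{Structural Matrix.} Let $\bar x$ and $\Sigma$ be the mean and covariance of $x$ under $D$. For the model $w\cdot(x-\bar x)+b$, the average Gram matrix of the Jacobian with respect to $w$ is $\Sigma$. If $\Sigma$ is invertible, we pass to $z=\Sigma^{-1/2}(x-\bar x)$ and to the model $f=w\cdot z+b$. Its structural matrix is the identity, since $\E_Dz=0$ and $\E_Dzz^\top=I$.

\item \textbf{Structural Test.} Let $B$ be the covariance matrix of $z\otimes z$ under $D$. The cell \emph{passes} if $\Sigma$ is invertible and $\lambda_{\max}(B)\le15$. Every unit vector $u$ then satisfies
\begin{equation}\label{eq:fourth}
\E_D(u\cdot z)^4=1+(u\otimes u)^\top B(u\otimes u)\le16 .
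\end{equation}

\item \textbf{Fitting Error.} The best constant estimate of the label distribution is $(1-p,p)$. Its mean squared distance from the one-hot label is $\mathcal E=2p(1-p)$, so $p\le\mathcal E\le2p$.

\item \textbf{Trimmed Gradient.} The logistic loss $\log(1+e^f)-yf$ is the Fenchel-Young loss of the negative binary entropy \citep{BMN20}. At the best constant model, its gradient in $w$ is $\E_D[(p-y)z]=-p\,\E_Pz$. An \emph{$M$-trimming} assigns weights $\omega\in[0,1]$ to the minority points so that
\begin{equation}\label{eq:trim}
\E_P[\omega zz^\top]\preceq50I,\qquad\E_P[1-\omega]\le50/M .
\end{equation}
The trimmed gradient is $g=-p\,\E_P[\omega z]$.
\end{itemize}

\subsection{Certification Mechanism}

The two statements in this subsection are deterministic. They assume nothing about the distribution that generated the sample.

\begin{theorem}\label{thm:compare}
Suppose that a cell with $p>0$ passes the structural test and that $\omega$ is an $M$-trimming with $M\ge10^8$. If $\opt_D\le10^{-6}p$, then
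\[
\frac{\mathcal E}{100}\le\frac{p}{50}\le\|g\|\le8p\le8\,\mathcal E .
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:trim} and the Cauchy-Schwarz inequality.

For the lower bound, put $\eta=10^{-6}$. Let $F$ be the set of sample points of the cell on which an optimal halfspace predicts $1$, and let $r=D(F)$. The error of this halfspace is $pP(F^c)+D(F\cap\{y=0\})\le\eta p$. Hence
\begin{equation}\label{eq:F}
P(F^c)\le\eta,\qquad D(F\cap\{y=0\})\le\eta p,\qquad(1-\eta)p\le r\le2/3 .
\end{equation}
In particular $0<r<1$. The sample is finite, so $F=\{\xi>s\}$ for some $s$, where $\xi=u\cdot z$ and $u$ is a unit vector.

We first show that a truncation of $\xi$ has a positive average on $F$. By H\"older's inequality and \eqref{eq:fourth},
\[
\E_D|\xi|\ge\frac{(\E_D\xi^2)^{3/2}}{(\E_D\xi^4)^{1/2}}\ge\frac14 .
\]
Since $\E_D\xi=0$, this gives $\E_D\xi_+\ge1/8$. Let $\phi=\min\{\xi,12\}$ and $e_0=\E_D(\xi-12)_+$. The inequality $(\xi-t)_+\le\xi^2/(4t)$ shows that $e_0\le1/48$.

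Let $G(a)$ be the integral over $[0,a]$ of the decreasing rearrangement of $\phi$ under $D$. The function $G$ is concave on $[0,1]$, and
\[
G(0)=0,\qquad G(1)=-e_0,\qquad\max G=\E_D\phi_+\ge\tfrac18-e_0 .
\]
If $G$ has a maximizer in $[0,2/3]$, we interpolate between that point and $1$. Otherwise we interpolate between $0$ and a maximizer. In both cases,
\[
G(2/3)\ge\tfrac13\big(\tfrac18-e_0\big)-\tfrac23e_0\ge\tfrac1{48}.
\]
The set $F$ is an upper level set of $\xi$, and $\phi$ is nondecreasing in $\xi$. Using concavity again, we obtain
\begin{equation}\label{eq:G}
\E_D[\phi\one_F]=G(r)\ge\tfrac{3r}{2}\,G(2/3)\ge\frac r{32}.
\end{equation}

We now transfer this bound to the trimmed minority. By Cauchy-Schwarz, \eqref{eq:trim} and \eqref{eq:F}, we have $|\E_P[\omega\xi\one_{F^c}]|\le\sqrt{50\eta}$. Since $\phi\le\xi$ and $\phi\le12$,
\[
\begin{aligned}
\E_P[\omega\xi]
&\ge\E_P[\omega\phi\one_F]-\sqrt{50\eta}\\
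&\ge\E_P[\phi\one_F]-600/M-\sqrt{50\eta}\\
&\ge p^{-1}\E_D[\phi\one_F]-12\eta-600/M-\sqrt{50\eta}\\
&\ge(1-\eta)/32-12\eta-600/M-\sqrt{50\eta}\;>\;1/50 .
\end{aligned}
\]
The third line uses the second bound in \eqref{eq:F}. The fourth uses \eqref{eq:G} and the lower bound on $r$. Finally, $\|g\|\ge p\,\E_P[\omega\xi]$.
\end{proof}

We use the theorem in its contrapositive form. If $\|g\|<p/50$, then $\opt_D>10^{-6}p$, so the majority label is within a factor $10^6$ of the best halfspace on the cell. Approximate stationarity thus certifies approximate global optimality. When the gradient is large, its direction gives a split.

\begin{proposition}\label{prop:split}
Suppose that $\omega$ is an $M$-trimming with $M\ge10^8$ and that $\|g\|\ge p/50>0$. Let $\xi=-g\cdot z/\|g\|$. Then $\{\xi>t\}$ is a $1/(2M)$-split for some $t$.
\end{proposition}
\begin{proof}
Let $\chi$ be $\xi$ clipped to $[-2000,2000]$, so that $|\chi-\xi|\le\xi^2/8000$. We have $\E_P[\omega\xi]\ge1/50$. Together with \eqref{eq:trim}, this gives
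\[
\E_P\chi\ge\frac1{50}-\frac{50}{8000}-2000\cdot\frac{50}{M},
\qquad
\E_D\chi\le\frac1{8000}.
\]
Therefore
\[
\int_{-2000}^{2000}\big[P(\xi>t)-D(\xi>t)\big]\,dt=\E_P\chi-\E_D\chi\ge\frac1{100}.
\]
For some $t$, the integrand is at least $1/400000\ge1/(2M)$.
\end{proof}

Here and below, a suitable threshold in a given direction is found by sorting the sample.

\subsection{Control of the Structural Conditions}

Theorem~\ref{thm:compare} needs one eigenvalue bound for the minority points and one for the marginal. A failure of the first cannot be grounds for rejection, because an adversary can cause it through the labels alone. We show that such a failure yields a split. The second bound holds under every log-concave marginal.

\subsubsection{The Minority Points}

\begin{proposition}\label{prop:trim}
Let $\Sigma$ be invertible, $p>0$ and $M\ge1$. In time polynomial in $n$, $d$ and $M$, one can find either an $M$-trimming or a $1/(2M)$-split.
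\end{proposition}
\begin{proof}
Consider the function
\[
\mathcal G(\omega,W)=\E_P\big[\omega\,z^\top Wz+M(1-\omega)\big],
\]
where the weights $\omega$ lie in $[0,1]$, $W\succeq0$ and $\mathrm{tr}\,W=1$. It is affine in each argument, and both domains are compact and convex. Its coefficients are polynomially bounded, since $\|z\|^2\le nd$. Semidefinite programming therefore yields, in polynomial time, a pair $(\omega,W)$ with duality gap at most $2$. Explicitly,
\[
\lambda_{\max}\big(\E_P[\omega zz^\top]\big)+M\,\E_P[1-\omega]\le\E_P\min\{z^\top Wz,M\}+2 .
\]
If the left side is at most $50$, then $\omega$ is an $M$-trimming. Otherwise $\E_P\min\{z^\top Wz,M\}\ge48$.

In that case write $W=\sum_i\beta_iv_iv_i^\top$ with orthonormal $v_i$. Let $\sigma$ be uniform on a family of four-wise independent sign vectors of size $\mathrm{poly}(d)$, and put $u_\sigma=\sum_i\sigma_i\sqrt{\beta_i}\,v_i$. Each $u_\sigma$ is a unit vector. For fixed $z$, the variable $Z=(u_\sigma\cdot z)^2$ satisfies $\E_\sigma Z=z^\top Wz$ and $\E_\sigma Z^2\le3(\E_\sigma Z)^2$. The Paley-Zygmund inequality gives $\Pr_\sigma(Z\ge\frac12\E_\sigma Z)\ge1/12$, so
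\[
\E_\sigma\min\{Z,M\}\ge\tfrac1{24}\min\{z^\top Wz,M\}.
\]
By enumerating the family, we find a unit vector $u$ with $\E_P\min\{(u\cdot z)^2,M\}\ge2$. The same expectation under $D$ is at most $1$. Hence
\[
\int_0^M\Big[P\big(|u\cdot z|>\sqrt t\big)-D\big(|u\cdot z|>\sqrt t\big)\Big]\,dt\ge1 .
\]
For some $t$ the integrand is at least $1/M$. One of the two halfspaces $\{\pm u\cdot z>\sqrt t\}$ is then a $1/(2M)$-split.
\end{proof}

\subsubsection{The Marginal}

\begin{proposition}\label{prop:pass}
Let $\mu$ be log-concave. If $S$ is $(4,\Delta)$-faithful to $\mu$ on a cell $R$ and $\Delta\le1/(100d)$, then $R$ passes the structural test.
\end{proposition}
\begin{proof}
The cell is convex, so $\mu_R$ is log-concave. Let $x^0$ be affine coordinates in which $\mu_R$ is isotropic, and let $b=\E_Dx^0$. By \eqref{eq:faithful}, the matrix $\Sigma$ is invertible, $\|b\|\le\Delta$, and $z=\Gamma(x^0-b)$ for a matrix $\Gamma$ with $\|\Gamma\|^2\le1/(1-2\Delta)$.

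The number $\lambda_{\max}(B)$ is the maximum of $\Var_D(z^\top Tz)$ over symmetric $T$ with $\|T\|_F=1$. Fix such a $T$ and put $T'=\Gamma^\top T\Gamma$, so that $\|T'\|_F\le1/0.98$. Let $\beta_i$ be the eigenvalues of $T'$, and let $\ell_i$ be the coordinates of $x^0$ in an orthonormal eigenbasis. Up to an additive constant,
\[
z^\top Tz=\sum_i\beta_i(\ell_i^2-1)-2b^\top T'x^0 .
\]
The expectations of $(\ell_i^2-1)(\ell_j^2-1)$ under $D$ and $\mu_R$ differ by at most $3\Delta$. Lemma~\ref{lem:letwin} therefore gives
\[
\E_D\Big(\sum_i\beta_i(\ell_i^2-1)\Big)^2
\le8\|T'\|_F^2+3\Delta\Big(\sum_i|\beta_i|\Big)^2\le8.03\,\|T'\|_F^2 .
\]
The linear term has standard deviation at most $3\Delta\|T'\|_F$. Thus
\[
\Var_D(z^\top Tz)\le\big(\sqrt{8.03}+0.03\big)^2/0.98^2<15 .\qedhere
\]
\end{proof}

The labels influence which cells are tested. They cannot force a rejection, because every cell is convex and Lemma~\ref{lem:cells} holds uniformly over cells.

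\subsection{The Tester-Learners}

\subsubsection{All Log-Concave Marginals}

For $M\ge10^8$, the \emph{basic routine} performs the following steps and stops at the first rejection or answer.
\begin{enumerate}
\item Reject if the cell fails the structural test.
\item Apply Proposition~\ref{prop:trim}. If it yields a split, return it. Otherwise compute $g$ from the trimming.
\item If $\|g\|\ge p/50$, return the split of Proposition~\ref{prop:split}.
\item Return the majority label.
\end{enumerate}

\begin{theorem}\label{thm:universal}
There is a tester-learner for general halfspaces, for the family of all log-concave distributions on $\R^d$, with factor $10^6$. Its sample size and running time are polynomial in $d$ and $1/\epsilon$.
\end{theorem}
\begin{proof}
Run the tree algorithm with the basic routine and the parameters
\[
M=10^8,\qquad\lambda=1/(2M),\qquad\alpha=10^6,\qquad k=4,\qquad\Delta=1/(100d).
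\]
Choose $n$ as required by Lemma~\ref{lem:cells} and Proposition~\ref{prop:tree}. Since $\lambda$ is an absolute constant, \eqref{eq:params} shows that $2^L$ and $1/\tau$ are polynomial in $1/\epsilon$. Hence $n$ and the running time are polynomial in $d$ and $1/\epsilon$.

\emph{Soundness.} The splits returned in Steps 2 and 3 are $\lambda$-splits. If Step 4 is reached, Theorem~\ref{thm:compare} gives $\opt_D>10^{-6}p$, while the majority label has error $p$. Thus every answer is valid on every sample, and Proposition~\ref{prop:tree} applies.

\emph{Completeness.} Suppose that $q_{\mathcal X}$ is log-concave. Apply Lemma~\ref{lem:cells} in affine coordinates in which it is isotropic. With probability at least $0.999$, the sample is $(4,\Delta)$-faithful on every cell of depth $L$ with $S(R)\ge\tau$. The routine is called only on such cells, and they all pass by Proposition~\ref{prop:pass}.
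\end{proof}

This answers both questions left open by \citet{DKLZ24}.

\subsubsection{An Approximation Scheme for the Gaussian}

The factor $10^6$ is lost only in Step 4. For the target $\mu=\mathcal N(0,I_d)$, we refine this step according to the size of $p$. If $p$ is bounded below, the certificate $\opt_D>10^{-6}p$ turns an additive approximation into a multiplicative one. If $p$ is small, we use the fact that a cell constrains only $O(\log(1/\epsilon))$ directions. These can be searched exhaustively, and in all other directions the target remains Gaussian.

Fix $\gamma\in(0,1)$ and let $Z_0$ be a standard normal variable. Define, in order,
\[
\begin{gathered}
a=\frac\gamma2,\qquad M=\max\Big\{10^8,\frac{200}{a}\Big\},\qquad\lambda=\frac1{2M},\qquad
t=\frac a{32},\qquad\rho=\frac{t\sqrt a}{41},\qquad s_0=\frac{10}{\sqrt a},\\
p_1=\frac12\Pr\Big(Z_0>\frac{2(s_0+2)}{\rho}\Big),\qquad
p_0=\min\Big\{\frac a8,\frac{p_1}4\Big\},\qquad\zeta=10^{-6}\gamma p_0 .
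\end{gathered}
\]
Take $k\ge4$ and $\Delta_0$ from Lemma~\ref{lem:match} for this $\zeta$. All these numbers depend only on $\gamma$. Put $\Delta=\min\{\Delta_0,1/(100d)\}$, and let $\kappa$ be as in Lemma~\ref{lem:cells}.

For a cell $R$, let $V$ be the span of the normals of the halfspaces that define it, and let $U=\Sigma^{1/2}V$. Then $\dim U\le L$. Let $\mathcal U\subset U$ be a $\rho$-net of the unit ball of $U$. A grid of spacing $\rho/\sqrt{\dim U}$ provides such a net, with size and construction time $\rho^{-O(L)}\mathrm{poly}(d)$. If $U=\{0\}$, take $\mathcal U=\{0\}$.

The algorithm generates its own reference sample $S'$ of $n$ points from $\mu$. The \emph{Gaussian routine} is as follows.
\begin{enumerate}
\item Reject if $\delta_{k,R}(S,S')>2\kappa/3$.
\item Perform Steps 1--3 of the basic routine.
\item If $p\ge p_0$, find a polynomial $\pi$ of degree at most $k$ that minimizes $\E_D|\pi(x)-y|$. Return $\one\{\pi(x)>\theta\}$, where $\theta\in[0,1]$ minimizes the error under $D$.
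\item If $\{u'\cdot z>s\}$ is a $\lambda$-split for some $u'\in\mathcal U$ and $s\in\R$, return it.
\item Return the majority label.
\end{enumerate}

\begin{proposition}\label{prop:gauss}
If $S$ is $(k,\Delta)$-faithful to $\mu$ on $R$, then every answer of the Gaussian routine is valid with $\alpha=1+\gamma$.
\end{proposition}
\begin{proof}
All returned splits are $\lambda$-splits, so only Steps 3 and 5 need an argument. We apply Lemma~\ref{lem:match} to the laws of each standardized function under $\mu_R$ and under $D$. It shows that $D$ and $\mu_R$ agree to within $\zeta$ on every halfspace. It also shows that every halfspace is within $\zeta$ in $L_1(D)$ of a polynomial of degree at most $k$.

\emph{Step 3.} The minimizer satisfies $\E_D|\pi-y|\le\opt_D+\zeta$. A uniformly random $\theta\in[0,1]$ gives expected error at most $\E_D|\pi-y|$, so the best $\theta$ does at least as well. Step 2 gave no answer, so Theorem~\ref{thm:compare} yields $\opt_D>10^{-6}p_0$. Hence $\zeta\le\gamma\,\opt_D$, and the answer is valid.

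\emph{Step 5.} Here $p<p_0$, an $M$-trimming exists, and no direction in $\mathcal U$ gives a $\lambda$-split. We claim that every halfspace $F$ satisfies
\begin{equation}\label{eq:claim}
P(F)>a\quad\Longrightarrow\quad D(F)\ge2p_0 .
\end{equation}
Suppose that the claim holds, and consider the classifier that predicts $1$ on $F$. If $P(F)\le a$, its error is at least $(1-a)p$. Otherwise its error is at least $D(F)-p\ge p$. Thus $p\le\opt_D/(1-a)\le(1+\gamma)\opt_D$, as required.

To prove \eqref{eq:claim}, assume $P(F)>a$. We may suppose that $D(F)<1$ and that $F=\{\xi>s\}$, where $\xi=u\cdot z$ and $u$ is a unit vector. By \eqref{eq:trim} and Markov's inequality, for every vector $v$ and every $b>0$,
\begin{equation}\label{eq:cheb}
P(|v\cdot z|>b)\le\frac a4+\frac{50\|v\|^2}{b^2},
\qquad
D(|v\cdot z|>b)\le\frac{\|v\|^2}{b^2}.
\end{equation}
Taking $v=u$ and $b=s_0$ shows that $s<s_0$. Moreover, \eqref{eq:faithful} and Lemma~\ref{lem:lc} show that, under $\mu_R$, the variable $\xi$ has second moment at most $2$ and density at most $2$. There are two cases.

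\emph{Case 1: the distance from $u$ to $U$ is at least $\rho$.} Write $\Sigma^{-1/2}u=v+w$ with $v\in V$ and $w\perp V$. Membership in $R$ depends only on the projection of $x$ onto $V$. Under $\mu_R$, the variable $w\cdot x$ is therefore $\mathcal N(0,\|w\|^2)$ and independent of $Y=\xi-w\cdot x$. By \eqref{eq:faithful},
\[
\rho^2\le\|u-\Sigma^{1/2}v\|^2=\Var_D(w\cdot x)\le4\|w\|^2 .
\]
Also $\E_{\mu_R}Y^2\le\E_{\mu_R}\xi^2\le2$, so $\mu_R(Y\ge-2)\ge1/2$. By independence,
\[
\mu_R(\xi>s)\ge\tfrac12\,\mu_R(w\cdot x>s_0+2)\ge p_1 .
\]
It follows that $D(F)\ge p_1-\zeta\ge p_1/2\ge2p_0$.

\emph{Case 2: the distance from $u$ to $U$ is less than $\rho$.} Choose $u'\in\mathcal U$ with $\|u-u'\|\le2\rho$, and let $\xi'=u'\cdot z$. We use \eqref{eq:cheb} with $v=u-u'$ and $b=t$, together with the absence of a split along $u'$:
\[
\begin{aligned}
D(\xi>s-2t)
&\ge D(\xi'>s-t)-4\rho^2/t^2\\
&\ge P(\xi'>s-t)-\lambda-4\rho^2/t^2\\
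&\ge P(\xi>s)-a/4-\lambda-204\rho^2/t^2\;\ge\;a/2 .
\end{aligned}
\]
The last inequality uses $\lambda\le a/8$ and $204\rho^2/t^2\le a/8$. The density bound under $\mu_R$ gives
\[
D(s-2t<\xi\le s)\le4t+2\zeta\le a/4 .
\]
Therefore $D(F)\ge a/4\ge2p_0$.
\end{proof}

\begin{theorem}\label{thm:ptas}
For every $\gamma\in(0,1)$ there is a tester-learner for general halfspaces, for the target $\mathcal N(0,I_d)$, with factor $1+\gamma$. Its sample size and running time are at most $(d/\epsilon)^{C(\gamma)}$, where $C(\gamma)$ depends only on $\gamma$.
\end{theorem}
\begin{proof}
Run the tree algorithm with the Gaussian routine, and choose $n$ as required by Lemma~\ref{lem:cells} and Proposition~\ref{prop:tree}. We have $L=O(\gamma^{-2}\log(1/\epsilon))$. For fixed $\gamma$, the tree, the nets, the regression problems and the samples all have size polynomial in $d/\epsilon$.

By Lemma~\ref{lem:cells}(b), with probability at least $0.999$ the reference sample satisfies $\delta_{k,R}(S',\mu)\le\kappa/3$ on all cells of depth $L$. We work on this event.

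\emph{Soundness.} Let $q$ be arbitrary. A cell that survives Step 1 has $S(R)\ge\tau$ and $\delta_{k,R}(S,\mu)\le\kappa$. By Lemma~\ref{lem:cells}(a), the sample is $(k,\Delta)$-faithful to $\mu$ on this cell. All answers are then valid by Proposition~\ref{prop:gauss}, and Proposition~\ref{prop:tree} applies. The total failure probability is at most $0.002$.

\emph{Completeness.} If $q_{\mathcal X}=\mu$, then with probability at least $0.999$ we also have $\delta_{k,R}(S,\mu)\le\kappa/3$ on all cells of depth $L$. Step 1 then never rejects. The structural test passes by Lemma~\ref{lem:cells}(a) and Proposition~\ref{prop:pass}.
\end{proof}

The running time cannot be made polynomial in $1/\gamma$ as well, unless the hardness assumption cited in Section~\ref{sec:related} fails. Indeed, taking $\gamma=\epsilon$ would give error $\opt+2\epsilon$ under the Gaussian in time $\mathrm{poly}(d,1/\epsilon)$.

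\section{Conclusion}\label{sec:conclusion}

We proved a comparison between gradient norm and fitting error that gives a certificate for halfspace learning. On a cell that passes one eigenvalue test, we either find a split or verify that the majority label is within a constant factor of every halfspace. This gives error $O(\opt)+\epsilon$ for testable learning of general halfspaces, with all log-concave marginals accepted. For the Gaussian target, the factor can be brought arbitrarily close to one.

The results concern polynomial-time solvability. The exponents that the proofs give are far too large for practical use, and we report no experiments. Two questions remain open. The first is whether the same guarantees hold when the output must itself be a halfspace. The second is whether the factor $1+\gamma$ can be achieved while accepting every log-concave marginal.

\end{document}
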